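# Limits to approximation in generalized full matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized full matching divides a sample into groups that each contain prescribed numbers of units from $k$ treatment conditions. The algorithm of Sävje, Higgins and Sekhon reads a few nearest neighbors of each unit and brings the largest within-group distance within a factor of four of the optimum. We determine how far this factor can be lowered, for general metrics and fixed constraints that require at least one unit of each of $k\ge 2$ conditions. Suppose an algorithm receives each unit's $K$ nearest neighbors in every condition and must evaluate any other distance individually. With four or more conditions, or when some condition is required twice, every factor below four takes at least $n^2/2^{O(K)}-n$ evaluations on samples of $n$ units. For conventional full matching with $K$ fixed, the best factor attainable with $o(n^2)$ evaluations is exactly $\min\{k,4\}$. We also consider algorithms that see all distances and minimize the largest within-group distance between differently treated units. Unless P = NP, the best polynomial-time factor is one for conventional full matching with two conditions, two for conventional full matching with more conditions, and three for every other constraint.

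## 1 Introduction

### 1.1 Matching without the distance matrix

Sävje, Higgins and Sekhon (2017) matched 6,762,701 registered voters in six treatment conditions in order to extrapolate from a mobilization experiment. A sample of this size has more than $2\times10^{13}$ pairs of units, and their algorithm uses almost none of them. It finds a few nearest neighbors of each voter in each condition and builds the groups from the resulting sparse graph. The largest within-group distance is nevertheless at most four times the optimum.

The factor comes from a simple argument: two members of a group are at most four arcs apart in the graph. One might therefore expect it to be easy to improve. An investigator could choose the groups more carefully, retrieve a hundred neighbors instead of one, or evaluate additional distances where the matching looks poor. We show that none of these measures lowers the worst-case factor in a design with six conditions, until the number of evaluations is quadratic in the sample size.

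### 1.2 Methodological contribution

The main contribution is a construction showing that the factor four is optimal among algorithms based on nearest neighbor lists. It applies with at least four conditions, and whenever the groups must contain two units of some condition. It permits randomization and unlimited computation, and it rests on no complexity assumption. Conventional full matching with three conditions escapes the construction, and we give an algorithm with factor three for that case. We show that this factor is also optimal for such algorithms.

The second contribution concerns the objective that counts only distances between differently treated units. Sävje et al. prove a factor of four for this objective under the conventional constraint. When all distances are available, we reduce the factor to two for any number of conditions. We also show that the conventional constraint is the only one for which a factor below three is possible in polynomial time, unless P = NP.

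Table 1 collects the results. The upper bounds of four are due to Sävje et al., and the upper bounds in the first row are standard.

**Table 1.** Best attainable factors for general metrics. Groups must contain $c_x\geq1$ units of condition $x$ and $t$ units in total. The last column assumes P ≠ NP.

| Constraint | Largest distance; lists of fixed length $K\ge t$ and $o(n^2)$ evaluations | Largest distance between conditions; all distances and polynomial time |
|---|---|---|
| Conventional, $k=2$ | 2 | 1 |
| Conventional, $k=3$ | 3 | 2 |
| Conventional, $k\ge4$ | 4 | 2 |
| Some $c_x\ge2$ | 4 | 3 |
| All $c_x=1$, $t>k$ | between $\min\{k,4\}$ and 4 | 3 |

The next section defines the problem. The two sections after it describe the constructions and algorithms, and the appendix contains the formal proofs.

## 2 Generalized full matching

### 2.1 Background

Full matching was introduced by Rosenbaum (1991) for two conditions, where network flows give optimal solutions for sums of distances (Hansen and Klopfer, 2006). Higgins, Sävje and Sekhon (2016) used nearest neighbor graphs to obtain a factor of four in threshold blocking, where only the group size is constrained. They also showed that factors below two are NP-hard there. Sävje et al. (2017) extended the algorithm to constraints on the composition of the groups.

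For size constraints alone, Aggarwal et al. (2010) obtain a factor of two by combining a threshold graph with a flow computation. Their argument extends to compositional constraints (Lemma 12). A lower bound of four on the largest within-group distance must therefore come from the information that an algorithm uses, and NP-hardness cannot supply it.

### 2.2 Near-optimal matchings

A sample $\mathbf U=\{1,\dots,n\}$ is divided into conditions $\mathbf w_1,\dots,\mathbf w_k$, and $W_i$ is the condition of unit $i$. Dissimilarity is measured by a metric $d$, with distinct units allowed to be at distance zero. Throughout, the constraint $\mathcal C=(c_1,\dots,c_k,t)$ is fixed, with $k\ge2$, every $c_x\ge1$, and $t\ge\sum_x c_x$.

**Definition 1.** A group of units is *admissible* if it has at least $c_x$ units of each condition $x$ and at least $t$ units in total. An *admissible matching* is a partition of $\mathbf U$ into admissible groups. The constraint $(1,\dots,1,k)$ is called *conventional*.

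We consider only samples that have an admissible matching. The two objectives are
$$
L^{Max}(\mathbf M)=\max_{\mathbf m\in\mathbf M}\ \max_{i,j\in\mathbf m}d(i,j),
\qquad
L^{Max}_{tc}(\mathbf M)=\max_{\mathbf m\in\mathbf M}\ \max_{\substack{i,j\in\mathbf m\\ W_i\ne W_j}}d(i,j).
$$
Their minima over admissible matchings are $\lambda^*$ and $\lambda^*_{tc}$, and $\lambda^*_{tc}\le\lambda^*$. An admissible matching is *$\alpha$-approximate* for an objective if its value is at most $\alpha$ times the minimum.

**Definition 2.** A *$K$-list algorithm* receives the conditions of all units. For each unit $i$ and condition $x$, it also receives the $K$ units of $\mathbf w_x$ closest to $i$ (all of $\mathbf w_x$ if there are fewer) and their distances from $i$. Ties are broken by index. The algorithm can learn about $d$ in only one other way, which is to *evaluate* $d(i,j)$ for pairs of its choice. It may be adaptive and randomized, and its running time is unrestricted.

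The algorithm of Sävje et al. is a $t$-list algorithm that makes no evaluations. They prove that its output is 4-approximate for $L^{Max}$ under every constraint, and for $L^{Max}_{tc}$ under the conventional one.

## 3 Matching from nearest neighbor lists

### 3.1 Preliminaries

The lower bound starts from a graph in which neighbors are plentiful but cannot be arranged into good groups. Define
$$
\rho(\mathcal C)=
\begin{cases}
4 & \text{if } k\ge4 \text{ or } \max_x c_x\ge2,\\
k & \text{otherwise.}
\end{cases}
$$

**Definition 3.** A *$(K,\rho)$-obstacle* is a graph $H$, with a condition assigned to each vertex, that has two properties.

1. (Abundance) Every vertex has at least $K$ neighbors of every condition, including its own.
2. (Separation) Every admissible matching of the vertices has a group containing two vertices at distance at least $\rho$ in $H$.

The existence of obstacles for large $K$ depends on the compositional constraints. If only group sizes matter, a graph of large minimum degree can be partitioned into large stars, which have diameter two (Alon and Wormald, 2010).

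A family of sets is *intersecting* if any two of its members meet. The following lemma supplies the sets from which we build obstacles.

**Lemma 4.** *Let $q=100kK^4\,100^K$, and let $A_1,A_2,A_3$ be disjoint sets of size $q$. There is a family $\mathcal F$ of at most $q^3$ sets, each consisting of $K$ elements from each of two of the $A_x$, that is not the union of $8q/5$ or fewer intersecting subfamilies.*

### 3.2 The construction

The following steps produce the obstacle for $k\ge4$. A *core* is a clique with $K+1$ vertices of each condition. To *join* two sets is to add all edges between them.

1. Make the elements of $A_x$ vertices of condition $x$, for $x=1,2,3$. Call these the *ground vertices*, and join them to a core $R_0$.
2. For each $F\in\mathcal F$, add a clique $P_F$ with $K+1$ vertices of each of the conditions $4,\dots,k$. Join $P_F$ to $F$.
3. Let $x(F)\in\{1,2,3\}$ be the condition that $F$ lacks. Add a set $T_F$ of $K$ vertices of that condition, and join it to $P_F$.
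4. Add three more cores $R_1,R_2,R_3$, and join each $T_F$ to $R_{x(F)}$.

Sets $T_F$ of different conditions are at distance at least four from each other. Apart from the few groups that meet a core, a group of diameter at most three must therefore use two ground vertices. This allows only about $3q/2$ groups. On the other hand, the cliques $P_F$ represented in one group must correspond to an intersecting family, so Lemma 4 demands more than $8q/5$ groups.

### 3.3 Properties

Variations of the construction handle the other constraints.

**Lemma 5.** *For every $K\geq1$ there is a $(K,\rho(\mathcal C))$-obstacle with $2^{O(K)}$ vertices. The implied constant depends only on $\mathcal C$.*

An obstacle is not yet a hard sample, because its own optimum is poor. We take many copies and hide a good matching across them, using distances slightly longer than those that appear in the lists. An algorithm that beats $\rho$ must find, for every copy, another copy that lies nearby. The lists give it no help with this search.

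**Lemma 6.** *Let $K\ge t$, $\rho\in\{2,3,4\}$ and $\alpha<\rho$. Suppose that a $(K,\rho)$-obstacle with $g$ vertices exists. If a $K$-list algorithm is $\alpha$-approximate for $L^{Max}$ with probability at least $1/2$ on every sample of $n$ units, then it makes at least $n^2/(6144g^6)-n$ evaluations in the worst case.*

The two lemmas give the main result.

**Theorem 7.** *There is a constant $a$, depending only on $\mathcal C$, such that the following holds for all $n$, all $K\ge1$ and all $\alpha<\rho(\mathcal C)$. If a $K$-list algorithm is $\alpha$-approximate for $L^{Max}$ with probability at least $1/2$ on every sample of $n$ units, then it makes at least*
$$
2^{-aK}n^2-n
$$
*evaluations in the worst case.*

The bound is $\Omega(n^2)$ for lists of any fixed length, and it is $n^{2-o(1)}$ when $K=o(\log n)$.

### 3.4 Two or three conditions

The construction in Section 3.2 uses four conditions. The next lemma shows that it cannot be done with three under the conventional constraint.

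**Lemma 8.** *Let $H$ be a graph whose vertices are assigned to three conditions, and suppose that every vertex has a neighbor in each of the two other conditions. Then the vertices can be partitioned, in polynomial time, into groups that contain all three conditions and have diameter at most three in $H$.*

The algorithm maintains disjoint paths on three differently treated vertices. Attaching leftover vertices to both ends of a path could create a distance of four, so the algorithm tries to select one end of each path. A bipartite matching computation either finds a selection that accommodates all leftover vertices or finds a larger collection of paths.

**Theorem 9.** *For the conventional constraint with $k\in\{2,3\}$, there is a polynomial-time 1-list algorithm that makes no evaluations and returns an admissible matching with $L^{Max}(\mathbf M)\le k\lambda^*_{tc}\le k\lambda^*$. For $k=2$, the matching is optimal for $L^{Max}_{tc}$.*

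Theorems 7 and 9 and the guarantee of Sävje et al. together identify the best factor.

**Corollary 10.** *Fix $K\ge t$. Among $K$-list algorithms with $o(n^2)$ evaluations, the best factor for $L^{Max}$ is $\min\{k,4\}$ under the conventional constraint. It is four under every constraint with $k\ge4$ or $\max_xc_x\ge2$.*

## 4 Matching with all distances

### 4.1 The algorithm

We now allow access to every distance and turn to $L^{Max}_{tc}$. This objective gives no direct control over two units of the same condition. Units that are far apart can share an optimal group, so seeds cannot be selected just by keeping them more than $\lambda^*_{tc}$ apart. For the conventional constraint, we instead start with too many seeds and exchange them for fewer.

Given a threshold $\lambda$, proceed as follows. Here $N[\cdot]$ denotes closed neighborhoods in the current graph.

1. Connect two units if their conditions differ and their distance is at most $\lambda$.
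2. Repeatedly delete any edge $ij$ for which $N[i]\cap N[j]$ misses some condition. Reject $\lambda$ if a unit is isolated at the end.
3. Set $\mathbf S=\mathbf U$. While some $X\subseteq\mathbf S$ and some condition $x$ satisfy $|N[X]\cap\mathbf w_x|<|X|$, replace $\mathbf S$ by $(\mathbf S\setminus X)\cup(N[X]\cap\mathbf w_x)$.
4. For each condition $x$, choose distinct units $f_x(s)\in N[s]\cap\mathbf w_x$ for the seeds $s\in\mathbf S$. Form the groups $\{f_1(s),\dots,f_k(s)\}$.
5. Add each remaining unit to the group of an adjacent seed.

The algorithm tries the pairwise distances in increasing order and uses the first threshold that is not rejected.

### 4.2 Properties

After Step 2, any unit adjacent to a member of $X$ is equal or adjacent to a member of $N[X]\cap\mathbf w_x$. The exchange in Step 3 thus reduces the number of seeds while keeping every unit within reach of one. When no exchange remains, Hall's theorem makes Step 4 possible.

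**Theorem 11.** *For the conventional constraint, the algorithm runs in polynomial time and returns an admissible matching with*
$$
L^{Max}_{tc}(\mathbf M)\le L^{Max}(\mathbf M)\le2\lambda^*_{tc}.
$$

### 4.3 Extensions

For other constraints, we adapt the threshold and flow method of Aggarwal et al. (2010).

**Lemma 12.** *For every constraint, a 2-approximate matching for $L^{Max}$ and a 3-approximate matching for $L^{Max}_{tc}$ can be found in polynomial time.*

The loss relative to Theorem 11 is unavoidable. Requiring just one more unit in each group than the conventional constraint does is enough to make factors below three NP-hard.

**Theorem 13.** *Let $\tau(\mathcal C)=1$ for the conventional constraint with $k=2$, let $\tau(\mathcal C)=2$ for the conventional constraint with $k\ge3$, and let $\tau(\mathcal C)=3$ otherwise. A $\tau(\mathcal C)$-approximate matching for $L^{Max}_{tc}$ can be found in polynomial time. If $\tau(\mathcal C)>1$, finding an $\alpha$-approximate matching is NP-hard for every $\alpha<\tau(\mathcal C)$.*

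## 5 Concluding remarks

For designs with four or more conditions, the guarantee of Sävje et al. on $L^{Max}$ is the best that can be extracted from neighbor lists of fixed length and subquadratically many evaluations. Improving it requires access to the sample of another kind.

The scope of this conclusion deserves emphasis. Theorem 7 is an asymptotic worst-case statement with a very large constant, and it says nothing about the quality of any particular matching. It does not cover algorithms that use covariate coordinates, or that search for nearest neighbors within subsets of their own choosing. We have not determined the best factor for lists of logarithmic or greater length, or for $L^{Max}_{tc}$ in the list model with $k\ge3$. The first column of results in Table 1 also leaves a gap when $k\le3$, all $c_x=1$ and $t>k$.

Several neighboring problems have been studied with full access to the distances. Armon (2011) shows that three is the best factor for $r$-gathering, where customers are assigned to facilities that must each serve at least $r$ of them. Our reduction shares with hardness proofs of that kind the use of literals as facilities and clauses as customers. Li, Yi and Zhang (2010) obtain a tight factor of two when all members of a cluster must have different colors. Rösner and Schmidt (2018) impose lower bounds for each color on a limited number of clusters and obtain a factor of four for the radius. Karmakar, Small and Rosenbaum (2019) obtain a factor of two for sums of distances in matched designs with three groups. More recently, van Dijk et al. (2026) obtain a factor of four for the diameter of connected clusters of a minimum size, against NP-hardness below two. These results concern other constraints or objectives, and they do not restrict algorithms to neighbor lists.

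Some of our tools are borrowed. Lemma 4 is a chromatic bound for a Kneser-type graph, in the spirit of Lovász (1978), although its proof needs only the classical branching argument for intersecting families. Lemma 6 combines the familiar device of a hidden random partition with the parabola Sidon set that goes back to Erdős and Turán (1941). The improvement step in Lemma 8 and the exchange in Theorem 11 resemble the crown reductions used for packing problems (Prieto and Sloper, 2006).

# Appendix: Proofs

## S1 Graph-theoretic conventions

Distances within a group are measured in the whole graph, so paths may leave the group. A set $S$ is *dominating* if $N[S]$ contains every vertex. A *vertex cover* is a set of vertices that meets every edge. We call a set of disjoint edges an *edge matching*, to distinguish it from a matching of units.

We use three classical facts about bipartite graphs.

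- (Hall) One side has a system of distinct neighbors if and only if each of its subsets $X$ has at least $|X|$ neighbors.
- (Berge) An edge matching is maximum if and only if it has no augmenting path.
- (König) A maximum edge matching and a minimum vertex cover have the same size.

All of these objects, including a subset that violates Hall's condition, can be found in polynomial time.

## S2 Proofs

### S2.1 The lower bound for list algorithms

**Proof of Lemma 4.** Consider a nonempty intersecting family $\mathcal I$ of sets of size $2K$ that have no common element. Fix $F\in\mathcal I$, and for each $u\in F$ choose $F_u\in\mathcal I$ with $u\notin F_u$. Every member of $\mathcal I$ contains some $u\in F$ and some $v\in F_u$. It thus contains one of at most $4K^2$ fixed pairs $\{u,v\}$.

Call $(S,\Pi)$ a *certificate* if $S$ is a set of at most $8q/5$ elements and $\Pi$ is a set of at most $7K^2q$ pairs of elements. A set *escapes* the certificate if it is disjoint from $S$ and contains no pair in $\Pi$. If $\mathcal F$ is a union of at most $8q/5$ intersecting subfamilies, then each subfamily contributes one common element or at most $4K^2$ pairs. This gives a certificate that no member of $\mathcal F$ escapes. It is therefore enough to find an $\mathcal F$ in which every certificate is escaped by some member.

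Draw a set $F$ by choosing two of the three classes uniformly and then a uniform $K$-subset of each. Fix a certificate. At least $7q/5$ elements lie outside $S$, so two of the classes each have at least $q/5$ such elements. Since $K\le q/10$,
$$
\Pr(F\cap S=\emptyset)\ge\frac13\left(\frac{q/5-K}{q}\right)^{2K}\ge\frac{100^{-K}}{3}\ge\frac{14K^4}{q}.
$$
A given pair lies in $F$ with probability at most $K^2/q^2$. Hence $F$ contains a pair from $\Pi$ with probability at most $7K^4/q$, and it escapes with probability at least $7/q$.

Make $q^3$ independent draws. The probability that none escapes a given certificate is at most $e^{-7q^2}$. There are at most $2^{3q+\binom{3q}{2}}\le2^{6q^2}$ certificates, so with positive probability every certificate is escaped. ∎

**Proof of Lemma 5.** There are four cases. In each, abundance and the bound on the number of vertices can be read directly from the construction, and we verify separation.

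*Case 1: $k\ge4$.* Use the graph of Section 3.2. We need two facts about its distances.

(a) If $F\cap F'=\emptyset$, then $P_F$ and $P_{F'}$ are at distance at least four. A path between them leaves $P_F$ through $F\cup T_F$ and enters $P_{F'}$ from $F'\cup T_{F'}$. These two sets are disjoint, and no edge connects them.

(b) If $x(F)\ne x(F')$, then $T_F$ and $T_{F'}$ are at distance at least four. Their neighbors lie in $P_F\cup R_{x(F)}$ and $P_{F'}\cup R_{x(F')}$, respectively. These two sets are also disjoint, and no edge connects them.

Suppose an admissible matching has all within-group distances at most three. At most $4k(K+1)\le q/10$ groups meet a core. Any other group contains vertices of conditions 1, 2 and 3, each of which is a ground vertex or belongs to some $T_F$. By (b), the sets $T_F$ supply at most one of these conditions. The group therefore contains at least two ground vertices, and there are at most $3q/2$ such groups. The matching has at most $8q/5$ groups in total.

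Choose one vertex from each $P_F$. By (a), the sets $F$ whose chosen vertices lie in a given group form an intersecting family. This contradicts Lemma 4.

*Case 2: some $c_x\ge2$, say $c_1\ge2$.* Give all $3q$ ground vertices condition 1, and join them to one core. For each $F\in\mathcal F$, join $F$ to a clique $P_F$ with $K+1$ vertices of each of the conditions $2,\dots,k$. Fact (a) holds as before. Every admissible group that avoids the core contains two ground vertices. There are again at most $8q/5$ groups, and the same contradiction follows.

*Case 3: $k=3$ and $\rho=3$.* Let $m=4K+4$. Take blocks $B_1,\dots,B_m$ of condition 1 and $B'_1,\dots,B'_m$ of condition 2, each with $K$ vertices, and join all of them to one core. For each pair $(i,j)$, join $B_i\cup B_j'$ to a clique $P_{ij}$ of $K+1$ vertices of condition 3. Choose $p_{ij}\in P_{ij}$.

Suppose an admissible matching has all within-group distances at most two. Two chosen vertices within distance two of each other share a row or a column. The chosen vertices in a group thus lie in a single row or a single column, and there are at most $m$ of them. At most $3(K+1)$ groups meet the core.

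Any other group contains a vertex of some $B_i$ and a vertex of some $B_j'$. The only chosen vertex within distance two of both is $p_{ij}$. There are at most $mK$ groups of this kind. In total, the groups contain at most $(4K+3)m<m^2$ chosen vertices, a contradiction.

*Case 4: $k=2$ and $\rho=2$.* Join one core to each of $K+2$ disjoint cliques, each consisting of $K+1$ vertices of condition 2. There are only $K+1$ vertices of condition 1, and hence at most $K+1$ groups. Some group meets two of the cliques and contains two nonadjacent vertices. ∎

**Proof of Lemma 6.** Let $H$ be the obstacle. By abundance, it has at least $K+1>t$ vertices of each condition, so its vertex set is an admissible group. Choose $\varepsilon>0$ with $\alpha(1+\varepsilon)<\rho$. Choose a prime $p$ with $g<p\le2g$, and put $b=p^2\le4g^2$. If $n<8bg$, the claimed bound is negative, so assume $n\ge8bg$.

*Bundles.* Identify the vertices of $H$ with distinct elements of $\mathbb F_p$, and write $\sigma(h)=(h,h^2)$. A *bundle* consists of $b$ copies of $H$, one at each position $u\in\mathbb F_p^2$. Write $(h,u)$ for vertex $h$ in the copy at position $u$. The edges of the copies are called *visible* and have length 1. For each $s\in\mathbb F_p^2$, make
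$$
\{(h,\,s+\sigma(h)):h\in V(H)\}
$$
a clique of *hidden* edges of length $1+\varepsilon$. These cliques partition the bundle into admissible groups.

We claim that a shortest path of length less than four between two vertices of one copy uses no hidden edge. Such a path has at most three edges. It has no two consecutive hidden edges, because they would lie in one clique and could be shortened. It cannot have exactly one hidden edge, because a hidden edge changes the position.

The only remaining pattern is hidden, visible, hidden, through vertices with first coordinates $h_1,h_2,h_3,h_4$. Here $h_2\ne h_1$ and $h_2\ne h_3$. Returning to the original position requires
$$
\sigma(h_2)+\sigma(h_4)=\sigma(h_1)+\sigma(h_3).
$$
Since $p$ is odd, the sum of two field elements and the sum of their squares determine the unordered pair. Thus $h_2\in\{h_1,h_3\}$, a contradiction. This proves the claim.

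*The sample.* Let $r$ be the largest even integer with $rbg\le n/2$, so that $r\ge n/(4bg)\ge2$. Index the units of $rb$ copies of $H$ in a fixed way. Then place the copies uniformly at random in the $rb$ positions of $r$ bundles. The remaining units form a separate clique with edges of length 1 and at least $K+1$ units of each condition. Let $d$ be the shortest-path distance, truncated at four.

This sample has the following properties.

- The optimum satisfies $\lambda^*\le1+\varepsilon$, as the hidden cliques and the separate clique show.
- Within a copy, $d$ is the distance in $H$ truncated at four.
- Units in different bundles are at distance four, as are units inside and outside the separate clique.
- The lists do not depend on the placement. Each unit has $K$ units of every condition at distance 1 in its own copy or in the separate clique, and all units outside it are farther away.

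An $\alpha$-approximate matching has $L^{Max}<\rho\le4$, so a group that meets a bundle lies inside it. By separation, the groups that meet a given copy cannot all lie inside that copy. Every bundle therefore contains a group that meets two copies.

*Counting discoveries.* Suppose the algorithm makes at most $Q$ evaluations. Fix its random bits so that it succeeds with probability at least $1/2$ over the placement. After it terminates, evaluate the distance from one member of each group to all the other members. This gives a deterministic procedure with at most $Q'=Q+n$ evaluations. In a successful run, every bundle has two different copies between which a distance is evaluated.

Call the first such evaluation in a bundle a *hit*. At a hit, *disclose* the bundle by revealing which copy occupies each of its positions. Call an evaluation *open* if it involves two different copies, neither of which is in a disclosed bundle. The answer to an evaluation that is not open is determined by the disclosures. An open evaluation that is not a hit returns four. A successful run has $r$ hits.

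Let $\ell=r/2$, and fix a set $I\subseteq\{1,\dots,Q'\}$ of $\ell$ times. Consider a modified run in which open evaluations at times outside $I$ are answered with four, whether or not this is true. Evaluations at times in $I$ are answered truthfully, with disclosure, and the run stops if one of them is not a hit. If the first $\ell$ hits of the true run occur at the times in $I$, the two runs agree until the last of these times. The modified run then has $\ell$ hits as well.

The history of the modified run depends on the placement only through the disclosed bundles. Given a history with $j<\ell$ disclosures, the other copies are thus uniformly placed in the remaining positions. The next evaluation at a time in $I$ is a hit with probability at most
$$
\frac{b-1}{(r-j)b-1}\le\frac2r .
$$
A union bound over $I$ gives
$$
\frac12\le\Pr(\text{at least $\ell$ hits})\le\binom{Q'}{\ell}\left(\frac2r\right)^{\ell}\le\left(\frac{4eQ'}{r^2}\right)^{\ell}.
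$$
Since $4e/24<1/2$, it follows that
$$
Q+n>\frac{r^2}{24}\ge\frac{n^2}{384\,b^2g^2}\ge\frac{n^2}{6144\,g^6}. \qquad ∎
$$

**Proof of Theorem 7.** A $K$-list algorithm is also a $K'$-list algorithm for $K'=\max\{K,t\}\le tK$. Apply Lemma 6 to the $(K',\rho(\mathcal C))$-obstacle from Lemma 5, which has $g=2^{O(K)}$ vertices. ∎

### S2.2 Two or three conditions

**Proof of Lemma 8.** Ignore edges between vertices of the same condition. A *triple* is a path on three vertices of different conditions. It has one *middle* and two *ends*. Let $\mathcal P$ be a maximal family of disjoint triples, and call the vertices outside it *free*. We show how to find either the desired partition or $|\mathcal P|+1$ disjoint triples. In the second case, we extend the new family to a maximal one and repeat. This can happen at most $n/3$ times.

The subgraph on the free vertices contains no triple. Any two of its edges that share a vertex therefore use the same pair of conditions, and each of its components contains at most two conditions.

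*An auxiliary graph.* Define a multigraph $\Gamma$ on the ends of the triples in $\mathcal P$. Its edges, called *links*, are represented by vertices of $H$. Each middle is a link between its two ends. For each free vertex $v$ that is not adjacent to a middle, do the following.

- If $v$ has no free neighbor, choose two neighbors of different conditions. Both are ends. Make $v$ a link between them.
- If $v$ has a free neighbor $w$, choose a neighbor $u$ of $v$ in the third condition. It is not free, because the component of $v$ has only two conditions, so it is an end. Mark $u$ as *forced*, with *witness* $\{v,w\}$.

Keep one witness for each forced end. A link and its endpoints form a triple, and so do a forced end and its witness. No witness contains a link. Forced ends of different conditions have disjoint witnesses, because the witnesses lie in components that miss different conditions.

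*A small cover gives the partition.* Suppose $\Gamma$ has a vertex cover $S$ that contains all forced ends and satisfies $|S|\le|\mathcal P|$. The middles are $|\mathcal P|$ disjoint links, so $S$ consists of exactly one end from each triple. Every free vertex is adjacent to a middle or to a member of $S$, and we add it to the corresponding triple. Each resulting group is dominated by two adjacent vertices, namely its middle and its selected end. Its diameter is at most three.

*Finding a cover or more triples.* While some vertex of $\Gamma$ is incident to two links of different conditions, record the triple formed by that vertex and the two links. Then delete the vertex and all its links. Let $S_0$ be the set of deleted vertices, and let $\Gamma'$ be what remains. The $|S_0|$ recorded triples are disjoint, and they use no vertex or link of $\Gamma'$. If $|S_0|>|\mathcal P|$, we are done, so assume otherwise.

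Within a component of $\Gamma'$, all links have the same condition. The component is thus bipartite, with the other two conditions as its sides. Form the bipartite graph $\Gamma^+$ by attaching a new pendant vertex to every forced end in $\Gamma'$. Among the surviving middles, choose an edge matching $E$ of size $|\mathcal P|-|S_0|$.

If $E$ is maximum in $\Gamma^+$, König's theorem gives a vertex cover of $\Gamma^+$ of size $|E|$. Replace each pendant vertex in the cover by its neighbor, and add $S_0$. The result is a vertex cover of $\Gamma$ that contains all forced ends and has size at most $|\mathcal P|$. This gives the partition.

Otherwise, augment $E$ along one augmenting path. The new edge matching has at most two pendant edges, since these can occur only as the first and last edges of the path. If it has two, the corresponding forced ends are connected by a path of odd length in $\Gamma'$. They then have different conditions and disjoint witnesses. Convert each link in the edge matching to its triple, and each pendant edge to the forced end with its witness. Together with the recorded triples, this gives $|\mathcal P|+1$ disjoint triples. ∎

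**Proof of Theorem 9.** Form $H$ by connecting each unit to its nearest unit in each other condition. Every unit shares its group in an optimal matching with units of all other conditions, so every edge of $H$ has length at most $\lambda^*_{tc}$. For $k=3$, apply Lemma 8 and the triangle inequality.

For $k=2$, take an inclusion-minimal set of edges of $H$ that covers all units. Its components are stars whose leaves differ in condition from their center. Using these stars as groups gives $L^{Max}_{tc}\le\lambda^*_{tc}$ and $L^{Max}\le2\lambda^*_{tc}$. ∎

### S2.3 Algorithms that use all distances

**Proof of Theorem 11.** Suppose $\lambda\ge\lambda^*_{tc}$. All pairs of differently treated units within a group of an optimal matching are edges after Step 1. As long as all these edges are present, the endpoints of each have a common closed neighbor of every condition within their group. None of them can be the first to be deleted, so all survive Step 2. Since $k\ge2$, no unit is isolated. The threshold used by the algorithm is therefore at most $\lambda^*_{tc}$.

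Now consider any threshold that is not rejected. After Step 2,
$$
N[i]\cap N[j]\cap\mathbf w_x\ne\emptyset
\qquad\text{for all } i,\ \text{all } j\in N[i],\ \text{and all } x.
$$
For $j\ne i$, this is the stopping rule. For $j=i$, it follows because $i$ is not isolated. Consequently, for every set $X$,
$$
N[X]\subseteq N\bigl[N[X]\cap\mathbf w_x\bigr].
$$
The set $\mathbf S$ is initially dominating, and the inclusion shows that each exchange preserves this property. Each exchange also reduces $|\mathbf S|$, so there are at most $n$ of them. An exchange can be found, or ruled out, with $k$ bipartite matching computations.

When Step 3 ends, Hall's theorem gives the injections $f_x$. The groups in Step 4 are therefore disjoint and contain every condition. Each contains its seed $s$, because $s$ is the only member of $N[s]$ in its own condition. Step 5 is possible because $\mathbf S$ is dominating. Every unit ends up within $\lambda$ of the seed of its group, so $L^{Max}\le2\lambda$. ∎

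**Proof of Lemma 12.** Fix $\lambda$. For $L^{Max}$, call two units *related* if their distance is at most $\lambda$. For $L^{Max}_{tc}$, also call them related if they have the same condition and their distance is at most $2\lambda$.

Choose a maximal set of pairwise unrelated seeds. Give each seed $c_x$ slots for each condition $x$ and $t-\sum_xc_x$ unrestricted slots. Use bipartite matching to try to fill all slots with distinct units, each related to the seed of its slot. If this succeeds, assign every remaining unit to a related seed, which exists by maximality. The groups are admissible.

In the first version, all members of a group are within $\lambda$ of its seed, so $L^{Max}\le2\lambda$. In the second, at least one of any two differently treated members differs in condition from the seed, so $L^{Max}_{tc}\le\lambda+2\lambda$.

If $\lambda$ is at least the relevant optimum, the members of each optimal group are pairwise related. For two units of the same condition in the second version, this follows from the triangle inequality through a member of another condition. The seeds then lie in different optimal groups, and these groups can fill the slots. Trying the pairwise distances in increasing order proves both claims. ∎

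### S2.4 Hardness

**Proof of Theorem 13.** The upper bounds are Theorem 9, Theorem 11 and Lemma 12. For the lower bounds, order the conditions so that $c_1$ is the largest, and put $t_0=t-\sum_xc_x$. The constraint is nonconventional exactly when $c_1+t_0\ge2$.

*The formula.* Let $\Phi$ be a 3-SAT formula on variables $1,\dots,v$, in which no clause contains a variable twice. Choose a prime $p$ with $2c_1v<p\le4c_1v$. For each $(\mu,\nu)\in\mathbb F_p^2$, make a copy of $\Phi$ in which variable $i$ is renamed $(i,\mu+i\nu)$. There are $p^2$ copies on $vp$ variables, and two different copies share at most one variable. If $\Phi$ is satisfiable, all copies can be satisfied simultaneously. If any copy is satisfiable, so is $\Phi$.

*The sample.* In this proof, *connecting* two sets means adding all edges between their members of different conditions. No edge will have both endpoints in one condition.

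- For each literal $\ell$ on the new variables, create a set $B_\ell$ with $c_x$ units of each condition $x\ne2$. Connect it to itself, and single out one unit $a_\ell\in B_\ell\cap\mathbf w_1$.
- For each clause $\gamma$ of each copy, create a set $Z_\gamma$ of $c_2+t_0$ *clause units* of condition 2. Connect it to $B_\ell$ for each $\ell\in\gamma$.

An *anchor* on a set of terminals $X\subseteq\mathbf w_x$ is a new set $D$ with $\beta$ units of condition $x$ and $c_y$ units of each condition $y\ne x$. It is connected to itself and to $X$. We add two kinds of anchors.

- For each $x\ne2$, add a *sink* with $\beta=c_x+t_0$. Its terminals are all units of condition $x$ in the sets $B_\ell$.
- For each pair of opposite literals $\ell,\bar\ell$, add a *switch* with $x=1$ and $\beta=c_1+t_0-1$. Its terminals are $a_\ell$ and $a_{\bar\ell}$.

Let $d$ be the graph distance, truncated at three. The sample has polynomial size.

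*Satisfiable formulas.* Fix an assignment that satisfies all copies. Group each switch with its terminal $a_\ell$ for the false literal $\ell$. Let each clause choose a true literal, and group each chosen $B_\ell$ with the sets $Z_\gamma$ of the clauses that chose it. Group each sink with its remaining terminals. All groups are admissible, and differently treated members of a group are adjacent. Hence $\lambda^*_{tc}=1$.

It remains to show that an admissible matching with $L^{Max}_{tc}<\tau(\mathcal C)$ implies that $\Phi$ is satisfiable.

*Conventional constraints with $k\ge3$.* Here differently treated members of a group must be adjacent, and the switches contain no unit of condition 1. The unit of condition 3 in a switch is therefore grouped with one of its terminals $a_\ell$. Call such a literal $\ell$ *blocked*. This group contains no clause unit, since clause units are not adjacent to switches.

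A unit of $Z_\gamma$ is grouped with an adjacent unit of condition 1, which must be $a_\ell$ for some $\ell\in\gamma$. This literal is not blocked. At most one of any two opposite literals is unblocked, so we can make all unblocked literals true. This satisfies every clause.

*Nonconventional constraints.* Now differently treated members of a group are within distance two, and every anchor has $\beta\ge1$. We first show that each anchor $D$, with terminals $X\subseteq\mathbf w_x$, lies in a single group, and that this group is contained in $D\cup X$.

Take $u\in D\cap\mathbf w_x$. Every unit within distance two of $u$ belongs to $D\cup X$. The members of its group outside $\mathbf w_x$ thus come from $D$, and admissibility requires all of $D\setminus\mathbf w_x$. This holds for every such $u$, so $D$ lies in one group.

Next take $u'\in D\setminus\mathbf w_x$. A unit within distance two of $u'$ either belongs to $D\cup X$ or is a neighbor of a terminal. Neighbors of terminals are not in $\mathbf w_x$. The members of the group in $\mathbf w_x$ therefore also belong to $D\cup X$, which proves the claim.

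It follows that no group contains both a clause unit and a unit of an anchor. A switch has only $t-1$ units, so its group contains a terminal $a_\ell$. Call such a literal *blocked*, as before.

Consider a group that contains a unit of $Z_\gamma$. Its members of condition 1 lie outside the anchors and within distance two of that unit, so they belong to $\bigcup_{\ell\in\gamma}B_\ell$. Call a group *mixed* if it has members of condition 1 from two different sets $B_\ell$ and $B_{\ell'}$. Every clause represented in a mixed group contains both $\ell$ and $\ell'$, which then involve two different variables. All these clauses thus belong to a single copy of $\Phi$.

The sets $B_\ell$ contain $2c_1vp<p^2$ units of condition 1 in total, so there are fewer than $p^2$ mixed groups. Some copy of $\Phi$ therefore has no clause unit in a mixed group. For each clause $\gamma$ of this copy, the group of a unit of $Z_\gamma$ takes at least $c_1$ units of condition 1 from a single $B_\ell$ with $\ell\in\gamma$. It must take all of them, including $a_\ell$, so $\ell$ is not blocked. Making the unblocked literals true satisfies this copy, and $\Phi$ is satisfiable.

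In both cases, an $\alpha$-approximation with $\alpha<\tau(\mathcal C)$ returns a matching of value below $\tau(\mathcal C)$ exactly when $\Phi$ is satisfiable. ∎
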